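# Relaxed Triangle Inequalities for Sinkhorn Divergences: the Sharp Exponent and the Case of Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn divergence $S_\varepsilon$ is widely used in machine learning in place of the squared Wasserstein distance. Its square root is not a metric, but most arguments in learning theory only need the triangle inequality up to a constant factor. In this work we determine how large this factor must be. For every compactly supported target $\rho$, the best constant in $S_\varepsilon(\mu,\rho)\le K\,(S_\varepsilon(\mu,\nu)+S_\varepsilon(\nu,\rho))$ satisfies $\varepsilon\log K\to\Delta^2/6$ as $\varepsilon\to0$, where $\Delta$ is the largest gap in the support of $\rho$. Hence no power of a metric approximates $S_\varepsilon$ with subexponential distortion. In contrast, if $\rho$ is a Lipschitz image of a Gaussian or uniform latent distribution, the constant is polynomial in $1/\varepsilon$ and free of the dimension.

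## 1 Introduction

Entropic regularization makes optimal transport cheaper to compute [1] and easier to estimate [4, 5]. Its debiased version, the Sinkhorn divergence [2], is nonnegative, vanishes only on the diagonal and metrizes weak convergence [3]. It has therefore become a standard loss for training generative models and compressing datasets. Analyses of such procedures usually pass through an intermediate distribution, such as an empirical measure or a coreset, and then add up the errors. This step needs some form of the triangle inequality.

Lavenant et al. [6] proved that $\sqrt{S_\varepsilon}$ violates the exact triangle inequality (see also [9] for $S_\varepsilon$ itself). They built a geodesic distance from the Hessian of $S_\varepsilon$, which has since been studied in [7, 8]. Near a fixed measure, $S_\varepsilon$ is to second order a squared kernel distance [6, 10]. These results leave open whether the violation can be repaired by a moderate constant. One might expect so, since the constant $2$ suffices in both limits $\varepsilon\to0$ and $\varepsilon\to\infty$. To our knowledge, neither a uniform constant nor a diverging lower bound was known.

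We show that no uniform constant exists, and we compute the exact exponential growth rate for every target. The rate depends only on how far the support of the target is from being connected.

**Contributions.** Our main results are: *i)* the identity $\lim_{\varepsilon\to 0}\varepsilon\log K_\varepsilon(\rho)=\Delta(\rho)^2/6$ for the best constant at any compactly supported $\rho$; *ii)* a proof that, on a domain of diameter $D$, the worst-case constant and the distortion of the best metric approximation are both $\exp(\Theta(D^2/\varepsilon))$; *iii)* a polynomial, dimension-free constant for Lipschitz generators, which yields an oracle inequality for misspecified models.

Sec. 2 fixes the notation and Sec. 3 gives three examples. Sec. 4 contains the main theorem, Sec. 5 treats generative models and Sec. 6 concludes. Complete proofs are in the supplementary material.

## 2 Background

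Throughout, $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter $D>0$, and $\mathcal P(\mathcal X)$ is the set of probability measures on it. We write $\mu(f)=\int f\,d\mu$ and $\Lambda=D^2/\varepsilon$.

**Sinkhorn divergence.** With $\Pi(\mu,\nu)$ the set of couplings, let

$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu),$$

$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$

Let $k(x,y)=e^{-|x-y|^2/\varepsilon}$, and write $k\alpha=\int k(x,\cdot)\,d\alpha(x)$ for a finite signed measure $\alpha$. We use the following standard facts (see [3] or [6, Sec. 2]). Duality gives

$$\tfrac1\varepsilon\mathrm{OT}_\varepsilon(\mu,\nu)=\max_{f,g\in C(\mathcal X)}\ \mu(f)+\nu(g)+1-\iint e^{f(x)+g(y)}k(x,y)\,d\mu\, d\nu. \tag{1}$$

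There are maximizers with $e^{-f}=k(e^g\nu)$ and $e^{-g}=k(e^f\mu)$ on $\mathcal X$, and the optimal coupling is $e^{f\oplus g}k\,\mu\otimes\nu$. If $\mu=\nu$, we can take $f=g=:f_\mu$.

**Self-transport embedding.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on $\mathbb R^d$, with norm $\|\cdot\|$. Following [3, 6], set

$$\alpha_\mu=e^{f_\mu}\mu,\qquad \beta_\mu=k\alpha_\mu\in\mathcal H,\qquad \mathsf h(\mu,\nu)=\|\beta_\mu-\beta_\nu\|.$$

Then $\mu=\beta_\mu\alpha_\mu$, $\|\beta_\mu\|=1$ and $\mathrm{OT}_\varepsilon(\mu,\mu)=-2\varepsilon\,\mu(\log\beta_\mu)$. The function $\mathsf h$ is a metric, and $S_\varepsilon\ge\frac\varepsilon2\mathsf h^2$ [3].

**Triangle constants.** We will relate the following two quantities.

**Definition 1.** The *triangle constant* $K_\varepsilon(\rho)$ is the smallest $K$ such that

$$S_\varepsilon(\mu,\rho)\le K\big(S_\varepsilon(\mu,\nu)+S_\varepsilon(\nu,\rho)\big)\qquad\text{for all }\mu,\nu\in\mathcal P(\mathcal X).$$

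**Definition 2.** Let $\Sigma$ be the support of $\rho$. The *gap* of $\rho$ is

$$\Delta(\rho)=\sup\{\mathrm{dist}(U,\Sigma\setminus U):\ \emptyset\ne U\subsetneq\Sigma\},$$

with $\Delta(\rho)=0$ if $\Sigma$ is a single point.

Taking $\nu=\mu$ shows that $K_\varepsilon(\rho)\ge1$. The gap vanishes exactly when $\Sigma$ is connected. For finite $\Sigma$, it is the length of the longest edge of a Euclidean minimum spanning tree.

## 3 How the Triangle Inequality Fails

We describe three mechanisms. The first is a special case of Appendix B, and the other two are verified in Appendix E.

**Example 1 (A light bridge).** Let $\mathcal X=[0,1]$, $E=e^{-1/\varepsilon}$ and

$$\rho=\tfrac12\delta_0+\tfrac12\delta_1,\qquad \nu=(1-m)\rho+m\,\delta_{1/2},\qquad \mu=\tfrac{1+\theta}2\delta_0+\tfrac{1-\theta}2\delta_1 .$$

We ignore subexponential factors. Creating the middle atom costs at most $m^2E^{-1/2}$, which is quadratic in its mass. Returning this mass unevenly to the endpoints adds $\theta^2/m$. Going directly from $\rho$ to $\mu$ costs at least $E$ once $\theta$ is slightly larger than $E$. With $m=E^{5/6}$, the two steps cost at most $E^{7/6}$, so the ratio is at least $E^{-1/6}$.

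Even the simplest connected target does not allow a uniform constant.

**Example 2 (A point mass).** If $a$ is an endpoint of a diameter of $\mathcal X$, then $K_\varepsilon(\delta_a)\ge\frac12(D/\sqrt\varepsilon-1)$.

In these two examples all divergences are much smaller than $\varepsilon$. In high dimension, on a large domain, two small divergences can combine into a large one.

**Example 3 (The hypercube).** For every $\varepsilon>0$ and $d\ge e^{12}$, there are finitely supported $\mu_+,\mu_-,\nu$ on $\mathbb R^d$ with

$$S_\varepsilon(\mu_\pm,\nu)\le\frac{3\varepsilon}{\log d},\qquad S_\varepsilon(\mu_+,\mu_-)\ge\varepsilon\Big(\sqrt{\tfrac13\log d}-2\Big).$$

## 4 The Sharp Exponent

Our main result says that Example 1 can be reproduced at every disconnected target, and that nothing does better on the exponential scale.

**Theorem 1.** *For every $\rho\in\mathcal P(\mathcal X)$,*

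$$\lim_{\varepsilon\to0}\ \varepsilon\log K_\varepsilon(\rho)=\frac{\Delta(\rho)^2}{6}.$$

We note that: *i)* no regularity is required of $\rho$, and $\mu,\nu$ may depend on $\varepsilon$ arbitrarily; *ii)* the exponent does not depend on the dimension, or on the shapes and weights of the components of the support; *iii)* the constant is subexponential if and only if the support is connected.

*Sketch of the proof.* The lower bound (Appendix B) places a bridge in the largest gap. For the upper bound (Appendix C), let $s=(S_\varepsilon(\mu,\nu)+S_\varepsilon(\nu,\rho))/\varepsilon$. Cut the support into two parts at distance $\Delta$, and let $E=e^{-\Delta^2/\varepsilon}$. We assign to each measure a *conductance* $w$, which records how strongly it links the two parts.

A Hilbert space identity shows that the net mass crossing the cut is at most of order $\sqrt{s(w+s)}$. Next, a band-limited test function shows that $w$ is at most about $E+\sqrt s\,E^{1/4}$. This rules out heavier bridges hidden by cancellations in $\mathcal H$. Finally, we decompose the optimal potential between $\mu$ and $\rho$ into cuts. Its Dirichlet energy $V$ enters the dual problem with a negative sign, while the bridge contributes $(sE^{-1/6})^{3/4}V^{1/4}$. Maximizing over $V$ leaves $sE^{-1/6}$. ∎

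**Worst-case targets.** The next bound holds for every $\varepsilon$ and does not depend on the dimension. Exponential factors of this kind are familiar from stability estimates for entropic transport [12]. Theorem 1 shows that here they cannot be avoided.

**Theorem 2.** *For all $\mu,\rho\in\mathcal P(\mathcal X)$ we have $S_\varepsilon(\mu,\rho)\le11(1+\Lambda)e^{\Lambda}\,\varepsilon\,\mathsf h(\mu,\rho)^2$. Consequently, as $\varepsilon\to0$,*

$$e^{(1/6-o(1))\Lambda}\ \le\ \sup_\rho K_\varepsilon(\rho)\ \le\ 44(1+\Lambda)e^{\Lambda}.$$

**Corollary 3.** *Fix $p>0$. If $\mathsf m_\varepsilon$ are metrics on $\mathcal P(\mathcal X)$ with $\mathsf m_\varepsilon^p\le S_\varepsilon\le A_\varepsilon\mathsf m_\varepsilon^p$, then $A_\varepsilon\ge e^{(1/6-o(1))\Lambda}$. For $p=2$, the value $A_\varepsilon=22(1+\Lambda)e^\Lambda$ is attainable.*

The lower bound applies to every rescaling of a maximum mean discrepancy, of a smoothed Wasserstein distance, and of the geodesic distance of [6].

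## 5 Generative Models

For connected supports, Theorem 1 only gives $K_\varepsilon(\rho)=e^{o(1/\varepsilon)}$. We now make this quantitative for pushforward measures.

**Latent distributions.** A distribution $\eta$ on $\mathcal Z\subset\mathbb R^{d_0}$ has Poincaré constant $C_\eta$ if $\mathrm{Var}_\eta(u)\le C_\eta\,\eta(|\nabla u|^2)$ for all Lipschitz $u$, where $|\nabla u|$ is the local Lipschitz constant. In any dimension, $C_\eta=1$ for the standard Gaussian and $C_\eta=\pi^{-2}$ for the uniform law on the unit cube.

**Theorem 4.** *Let $\rho=T_\#\eta$, where $T:\mathcal Z\to\mathcal X$ is $L$-Lipschitz, and let*

$$A=10\Big(1+\frac{D^2}\varepsilon\Big)\Big(1+\frac{C_\eta L^2}{\varepsilon}\Big).$$

*Then $S_\varepsilon(\mu,\rho)\le A\,\varepsilon\,\mathsf h(\mu,\rho)^2$ for every $\mu\in\mathcal P(\mathcal X)$, and $K_\varepsilon(\rho)\le4A$.*

Only one endpoint of the triangle has to be generated, and $T$ need not be injective. Example 2 shows that some power of $1/\varepsilon$ is necessary. Polynomial dependence on $1/\varepsilon$ was previously obtained for the stability of Sinkhorn potentials, under convexity assumptions on one marginal [14, 15].

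**Misspecified models.** Theorem 4 makes the usual analysis of minimum distance estimators available. Let $\rho_n$ be the empirical measure of $n$ i.i.d. points from $\rho$. Let $N_\varepsilon(\rho)$ be the least number of sets of diameter at most $\sqrt\varepsilon$ that cover the support of $\rho$.

**Corollary 5.** *Let $\mathcal M$ be a family of measures that satisfy the assumption of Theorem 4 with constant at most $A$. Let $\hat\mu$ be a measurable minimizer of $S_\varepsilon(\cdot,\rho_n)$ over $\mathcal M$. Then for every $\rho\in\mathcal P(\mathcal X)$,*

$$\mathbb E\,S_\varepsilon(\hat\mu,\rho)\le16A^2\inf_{\mu\in\mathcal M}S_\varepsilon(\mu,\rho)+25A^2\,\frac{\varepsilon N_\varepsilon(\rho)}n .$$

If $\rho$ is an $L$-Lipschitz image of any distribution on $[0,1]^{d_0}$, then $N_\varepsilon(\rho)\le(1+L\sqrt{d_0/\varepsilon})^{d_0}$. The rate $1/n$ is known for $\mathbb E\,S_\varepsilon(\rho_n,\rho)$ [11], and the corollary carries it over to the estimator. The factor in front of the approximation error is not one, so the bound is most useful when the model is nearly correct.

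## 6 Conclusions

We determined the exponential growth rate of the triangle constant of the Sinkhorn divergence at every fixed target, and showed that the constant is polynomial for Lipschitz generators. Two finer questions remain. If the target may also vary with $\varepsilon$, we only place the worst-case exponent between $D^2/6$ and $D^2$. For Lipschitz generators, we only place the worst-case order between $\varepsilon^{-1/2}$ and $\varepsilon^{-2}$.

# Supplementary Material

- Appendix A collects the estimates used in all the proofs.
- Appendices B and C prove the lower and upper bounds of Theorem 1.
- Appendix D proves Theorems 2 and 4 and their corollaries.
- Appendix E verifies Examples 2 and 3.

## A Technical Results

We write $S=S_\varepsilon/\varepsilon$ and $R_{\mu\nu}(dx,dy)=k(x,y)\,\alpha_\mu(dx)\,\alpha_\nu(dy)$. Thus $R_{\mu\mu}$ is the optimal coupling of $\mu$ with itself. Let $N$ be twice the least number of sets of diameter at most $\sqrt\varepsilon$ that cover $\mathcal X$, so $N=O(\varepsilon^{-d/2})$ as $\varepsilon\to0$.

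**Lemma A.1.** *Let $\mu,\nu\in\mathcal P(\mathcal X)$ and let $\pi$ be their optimal coupling.*

*(a) $e^{-\Lambda}\le\beta_\mu\le1$ on $\mathcal X$, $\alpha_\mu\ge\mu$, and $\alpha_\mu(\mathcal X)\le N$.*

*(b) $\|k(u\alpha_\mu)\|\le\|u\|_{L^2(\mu)}$ for $u\in L^2(\mu)$, and $\|v/\beta_\mu\|_{L^2(\mu)}\le\|v\|$ for $v\in\mathcal H$.*

*(c) $S(\mu,\nu)=\min_{\pi'\in\Pi(\mu,\nu)}\int\log\frac{d\pi'}{dR_{\mu\nu}}\,d\pi'\ \ge\ \frac12\mathsf h(\mu,\nu)^2+\int(\sqrt{d\pi}-\sqrt{dR_{\mu\nu}})^2$.*

*(d) If $|\xi|\le1$, then $|\pi(\xi)-R_{\mu\nu}(\xi)|\le2\sqrt{S(\mu,\nu)\,R_{\mu\nu}(\xi^2)}+S(\mu,\nu)$.*

*Proof.* (a) We have $\beta_\mu(x)=\langle\beta_\mu,k(x,\cdot)\rangle\le1$. Hence $\alpha_\mu\ge\mu$ and $\beta_\mu\ge e^{-\Lambda}$. If $Q$ has diameter at most $\sqrt\varepsilon$, then $1=\|\beta_\mu\|^2\ge\alpha_\mu(Q)^2/e$.

(b) We have $\|k(u\alpha_\mu)\|^2=\int u(x)u(y)\,dR_{\mu\mu}\le\mu(u^2)$. The map $v\mapsto v/\beta_\mu$ is the adjoint of $u\mapsto k(u\alpha_\mu)$.

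(c) The identity follows from $\mathrm{OT}_\varepsilon(\mu,\mu)=-2\varepsilon\mu(\log\beta_\mu)$. The mass of $R_{\mu\nu}$ is $\langle\beta_\mu,\beta_\nu\rangle=1-\mathsf h^2/2$. With $t=d\pi/dR_{\mu\nu}$, we get $S=\mathsf h^2/2+R_{\mu\nu}(t\log t-t+1)$. Now use $t\log t-t+1\ge(\sqrt t-1)^2$.

(d) Write $t-1=2(\sqrt t-1)+(\sqrt t-1)^2$, and apply Cauchy–Schwarz and (c). ∎

From now on we fix $\rho$, with support $\Sigma$. For $x\in\mathcal X$, signed measures $\zeta$ and $\mu\in\mathcal P(\mathcal X)$, define

$$P(x,dy)=\frac{k(x,y)\,\alpha_\rho(dy)}{\beta_\rho(x)},\qquad \|\zeta\|_*=\|k(\zeta/\beta_\rho)\|,\qquad \ell(\mu)=\mu\Big(\log\frac{\beta_\mu}{\beta_\rho}\Big).$$

Then $P$ is a Markov kernel, $\rho\otimes P=R_{\rho\rho}$ is symmetric, and $P(x,dy)\ge k(x,y)\rho(dy)$.

**Lemma A.2.** *With $\mathsf h=\mathsf h(\mu,\rho)$, we have $\frac12\mathsf h^2\le\ell(\mu)\le\min\{(1+\Lambda)\mathsf h^2,\ \frac12\|\mu-\rho\|_*^2\}$.*

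*Proof.* Let $\lambda=\beta_\rho/\beta_\mu\ge e^{-\Lambda}$. Then $\mu(1-\lambda)=\mathsf h^2/2$, and $\|1-\lambda\|_{L^2(\mu)}\le\mathsf h$ by Lemma A.1(b). The first two bounds follow by integrating

$$1-\lambda\le-\log\lambda\le1-\lambda+(\tfrac12+\Lambda)(1-\lambda)^2 .$$

For the last one, take $f=g=-\log\beta_\rho$ in (1) for the pair $(\mu,\mu)$. This gives $2\ell(\mu)\le\|\mu\|_*^2-1$. The right side equals $\|\mu-\rho\|_*^2$, because $k(\rho/\beta_\rho)=\beta_\rho$ is a unit vector orthogonal to $k((\mu-\rho)/\beta_\rho)$. ∎

Given $\mu$ and a bounded function $u$ on $\Sigma$, set

$$\Gamma(u)=\rho(u)-\mu(Pu),\qquad V(u)=\mu\big(P(u^2)-(Pu)^2\big).$$

The functional $\Gamma$ is linear and vanishes on constants.

**Lemma A.3.** *Let $\mathsf h=\mathsf h(\mu,\rho)$. Write the optimal coupling of $(\mu,\rho)$ as $e^{f\oplus g}R_{\mu\rho}$, with $g=\log\beta_\rho-\log k(e^f\alpha_\mu)$. Then $g$ has oscillation at most $2\Lambda$ on $\mathcal X$, and*

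$$S(\mu,\rho)\le(1+\Lambda)\mathsf h^2+\Gamma(g)-\frac{V(g)}{8(1+\Lambda)}. \tag{2}$$

*Moreover, every bounded $u$ satisfies*

$$|\Gamma(u)|\le2\mathsf h\|u\|_{L^2(\rho)}+\mathsf h^2\|u\|_\infty. \tag{3}$$

*Proof.* The oscillation bound follows from $e^{-\Lambda}\le k\le1$. The first marginal constraint reads $f=\log(\beta_\mu/\beta_\rho)-\log Pe^g$. Therefore

$$S(\mu,\rho)=\mu(f)+\rho(g)=\ell(\mu)+\rho(g)-\mu(\log Pe^g).$$

Let $Z$ be a centered random variable with $|Z|\le2\Lambda$, and let $c=1/(1+2\Lambda)$. Jensen's inequality, and $e^z\ge1+z+z^2/3$ for $|z|\le1$, give

$$\log\mathbb Ee^Z\ge c^{-1}\log\mathbb Ee^{cZ}\ge c^{-1}\log(1+c^2\,\mathbb EZ^2/3)\ge c\,\mathbb EZ^2/4 .$$

Apply this to $Z=g-Pg(x)$ under $P(x,\cdot)$ and use Lemma A.2. This proves (2).

For (3), let $v=k(u\alpha_\rho)$ and $\lambda=\beta_\rho/\beta_\mu$. Then $\rho(u)=\langle v,\beta_\rho\rangle$, $\lambda Pu=v/\beta_\mu$ and $\mu(\lambda Pu)=\langle v,\beta_\mu\rangle$. Since $1=\lambda+(1-\lambda)\lambda+(1-\lambda)^2$,

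$$\Gamma(u)=\langle v,\beta_\rho-\beta_\mu\rangle-\mu\big((1-\lambda)\,v/\beta_\mu\big)-\mu\big((1-\lambda)^2Pu\big).$$

By Lemma A.1(b), each of the first two terms is at most $\mathsf h\|u\|_{L^2(\rho)}$ in absolute value, and the third is at most $\mathsf h^2\|u\|_\infty$. ∎

In Appendices B and C, $u\lesssim v$ means $u\le e^{o(1/\varepsilon)}v$ as $\varepsilon\to0$, where the $o(\cdot)$ term depends only on $\mathcal X$ and $\rho$.

## B Lower Bound

Fix $U\subset\Sigma$ with $\Delta=\mathrm{dist}(U,\Sigma\setminus U)>0$, and let $E=e^{-\Delta^2/\varepsilon}$. We show that $K_\varepsilon(\rho)\gtrsim E^{-1/6}$ for small $\varepsilon$. Taking the supremum over $U$ then proves the lower bound in Theorem 1. If no such $U$ exists, the bound $K_\varepsilon(\rho)\ge1$ suffices.

**Locating the bridge.** For every $r>0$, compactness gives $\inf_{y\in\Sigma}\rho(B(y,r))>0$. Since $\beta_\rho\ge k\rho$ and $r$ is arbitrary,

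$$\beta_\rho(x)\gtrsim e^{-\mathrm{dist}(x,\Sigma)^2/\varepsilon}\qquad\text{uniformly on }\mathcal X. \tag{4}$$

Both parts of the cut are compact, so we can choose $a\in U$ and $b\in\Sigma\setminus U$ with $|a-b|=\Delta$. By (4) and Lemma A.1(a), $P(a,U)\to1$ and $P(b,U)\to0$. By continuity, for small $\varepsilon$ some point $z$ of the open segment $(a,b)$ has $P(z,U)=\frac12$. This point lies in $\mathcal X\setminus\Sigma$, and $\beta_\rho(z)\gtrsim E^{1/4}$ by (4).

Let $q=k(z,\cdot)/(\beta_\rho(z)\beta_\rho)$ be the density of $P(z,\cdot)$ with respect to $\rho$. By (4), $M:=\sup_\Sigma q\lesssim E^{-1/4}$. Let $\sigma=1$ on $U$ and $\sigma=-1$ on $\Sigma\setminus U$, so that $\rho(\sigma q)=0$.

**The triple.** Set $m=E^{5/6}$ and $\theta=8N^2E$. For small $\varepsilon$ we have $\theta\le m$ and $mM\le\frac12$. For $\tau\in\{0,\theta\}$, define

$$\pi_\tau(dx,dy)=(1-mq(y))\,\rho(dx)P(x,dy)+(m+\tau\sigma(y))\,\delta_z(dx)P(z,dy).$$

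This is a coupling of

$$\nu=(1-mPq)\rho+m\delta_z\qquad\text{and}\qquad\mu_\tau=(1+\tau\sigma q)\rho .$$

Note that $\mu_0=\rho$.

**The two short sides.** The density of $R_{\nu\mu_\tau}$ with respect to $\nu\otimes P$ is $\frac{\beta_\rho}{\beta_\nu}(x)\,\frac{\beta_\rho}{\beta_{\mu_\tau}}(y)\,\frac{d\mu_\tau}{d\rho}(y)$. Lemma A.1(c), Lemma A.2 and $\mathrm{KL}(\mu_\tau|\rho)\ge0$ give

$$S(\nu,\mu_\tau)\le\mathrm{KL}(\pi_\tau|\nu\otimes P)+\tfrac12\|\nu-\rho\|_*^2+\tfrac12\|\mu_\tau-\rho\|_*^2 .$$

The density of $\pi_\tau$ with respect to $\nu\otimes P$ differs from one by at most $2mM$ when $x\in\Sigma$, and by $\tau/m$ when $x=z$. Bounding KL by the chi-square divergence, the first term is at most $4m^2M^2+\theta^2/m$. By Lemma A.1(b),

$$\|\nu-\rho\|_*\le m/\beta_\rho(z)+mM,\qquad\|\mu_\tau-\rho\|_*\le\theta M .$$

Hence $S(\nu,\mu_\tau)\lesssim m^2E^{-1/2}+\theta^2/m\lesssim E^{7/6}$ for both values of $\tau$.

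**The long side.** We have $\mu_\theta(U)-\rho(U)=\theta/2=4N^2E$. So every coupling of $(\mu_\theta,\rho)$ gives mass at least $4N^2E$ to $U\times(\Sigma\setminus U)$. The measure $R_{\mu_\theta\rho}$ gives this set mass at most $N^2E$. By Lemma A.1(c),

$$S(\mu_\theta,\rho)\ge\big(2N\sqrt E-N\sqrt E\big)^2\ge E .$$

Therefore $K_\varepsilon(\rho)\gtrsim E^{-1/6}$. ∎

## C Upper Bound

Let $\mu,\nu$ be arbitrary and let $s=S(\mu,\nu)+S(\nu,\rho)$. By Lemma A.1(c), both $\mathsf h(\mu,\rho)$ and $\mathsf h(\nu,\rho)$ are at most $2\sqrt s$.

For a Borel set $\emptyset\ne U\subsetneq\Sigma$, let $\chi=P1_U$ and

$$\beta_1=k(1_U\alpha_\rho)=\chi\beta_\rho,\qquad\beta_2=k(1_{\Sigma\setminus U}\alpha_\rho)=(1-\chi)\beta_\rho .$$

The *conductance* of a measure $\nu$ across $U$ is

$$w(\nu)=\int\chi(1-\chi)\,\beta_\rho\,d\alpha_\nu .$$

**Lemma C.1 (Flux).** *Let $W=w(\mu)+w(\nu)+s$. Then $|\Gamma(1_U)|=|\rho(U)-\mu(\chi)|\le20\sqrt{sW}$.*

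*Proof.* Put $e_1^\nu=k(\chi\alpha_\nu)-\beta_1$ and $e_2^\nu=k((1-\chi)\alpha_\nu)-\beta_2$, and define $e_i^\mu$ in the same way. Then $e_1^\nu+e_2^\nu=\beta_\nu-\beta_\rho$, and

$$\langle k(\chi\alpha_\nu),\beta_2\rangle=\langle k((1-\chi)\alpha_\nu),\beta_1\rangle=w(\nu).$$

Embeddings of positive measures have nonnegative inner products. Hence $\langle e_1^\nu,e_2^\nu\rangle\ge-2w(\nu)$, and

$$\|e_1^\nu\|^2+\|e_2^\nu\|^2\le4s+4w(\nu)\le4W. \tag{5}$$

The same holds for $\mu$.

First take $\xi(x,y)=\chi(x)-1_U(y)$. Since $R_{\nu\rho}=(\beta_\rho\alpha_\nu)\otimes P$, we have $R_{\nu\rho}(\xi)=0$ and $R_{\nu\rho}(\xi^2)=w(\nu)$. Lemma A.1(d) gives $|\nu(\chi)-\rho(U)|\le3\sqrt{sW}$.

Next take $\xi(x,y)=\chi(x)-\chi(y)$. Then $\xi^2\le\chi(x)(1-\chi(y))+(1-\chi(x))\chi(y)$. The $R_{\mu\nu}$-integral of the first product is

$$\langle\beta_1+e_1^\mu,\beta_2+e_2^\nu\rangle=w(\mu)+w(\nu)-\langle\beta_1,\beta_2\rangle+\langle e_1^\mu,e_2^\nu\rangle\le5W .$$

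By symmetry, $R_{\mu\nu}(\xi^2)\le10W$.

To compute $R_{\mu\nu}(\xi)$, note that $\langle k(\chi\alpha_\mu),\beta_\rho\rangle=\alpha_\mu(\beta_1)=\langle\beta_1,\beta_\mu\rangle$. Thus $\langle e_1^\mu,\beta_\rho\rangle=\langle\beta_1,\beta_\mu-\beta_\rho\rangle$, and likewise for $\nu$. The first-order terms therefore cancel:

$$R_{\mu\nu}(\xi)=\langle\beta_1+e_1^\mu,\beta_\nu\rangle-\langle\beta_1+e_1^\nu,\beta_\mu\rangle=\langle e_1^\mu,\beta_\nu-\beta_\rho\rangle-\langle e_1^\nu,\beta_\mu-\beta_\rho\rangle .$$

By (5), this is at most $8\sqrt{sW}$ in absolute value. Lemma A.1(d) gives $|\mu(\chi)-\nu(\chi)|\le(9+2\sqrt{10})\sqrt{sW}$. Adding the two estimates proves the claim. ∎

**Lemma C.2 (Conductance).** *Let $\Delta=\mathrm{dist}(U,\Sigma\setminus U)$ and $E=e^{-\Delta^2/\varepsilon}$. Uniformly in $U$ and $\nu$,*

$$w(\nu)\lesssim E+\mathsf h(\nu,\rho)\,E^{1/4}.$$

*Proof.* Measure lengths in units of $\sqrt\varepsilon$, so that $k(x,y)=e^{-|x-y|^2}$ and $\Delta\le\sqrt\Lambda$. All factors hidden below are $e^{O(1+\sqrt\Lambda)}$, with constants depending only on $d$.

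Cover $\mathcal X$ by at most $N$ subsets of diameter at most one. Let $Q$ be one of them, pick $x_0\in Q$, and set $t=\min\{\mathrm{dist}(x_0,\Sigma),\Delta/2\}$. One of $U$ and $\Sigma\setminus U$ is at distance at least $\Delta-t$ from $x_0$. Hence

$$\chi(1-\chi)\beta_\rho\le\min(\beta_1,\beta_2)\lesssim e^{-(\Delta-t)^2}\qquad\text{on }Q. \tag{6}$$

We bound $\alpha_\nu(Q)$ with a test function of Kaiser–Bessel type [18]. Let $\omega=(\omega_0,\omega')$ be uniform on the sphere of radius $2\Delta$ in $\mathbb R\times\mathbb R^d$, let $c=1/(1+\Lambda)$, and set

$$F(x)=\mathbb E\,e^{t\omega_0+i\,\omega'\cdot(x-x_0)},\qquad\psi(x)=(2+F(x))\,e^{-c|x-x_0|^2}.$$

By rotation invariance and analytic continuation, $\mathbb Ee^{\omega\cdot\zeta}$ depends only on $\sum_j\zeta_j^2$ for $\zeta\in\mathbb C^{d+1}$. Writing $r=|x-x_0|$, we obtain

$$F(x)=\mathbb E\cos\big(\omega_0\sqrt{r^2-t^2}\big)\ \text{ if }r\ge t,\qquad F(x)=\mathbb E\exp\big(\omega_0\sqrt{t^2-r^2}\big)\ \text{ if }r\le t .$$

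So $\psi\ge0$ everywhere, and $\psi\le3$ on $\Sigma$.

We claim that $\psi\gtrsim e^{2\Delta t}$ on $Q$. If $t<1$, this follows from $\psi\ge1/e$ on $Q$. If $t\ge1$, it follows from $\sqrt{t^2-r^2}\ge t-1$ and $\mathbb P(\omega_0\ge2\Delta-1)\ge c_d(1+\Delta)^{-d/2}$.

The squared norm of $v$ in the complexification of $\mathcal H$ is a constant multiple of $\int|\hat v(\xi)|^2e^{|\xi|^2/4}d\xi$. A Gaussian integral, together with $|\omega'|^2\le4\Lambda$, gives

$$\big\|e^{i\omega'\cdot x-c|x|^2}\big\|=(c(2-c))^{-d/4}\,e^{|\omega'|^2/(8-4c)}\lesssim e^{|\omega'|^2/8}.$$

By the triangle inequality and translation invariance,

$$\|\psi\|\lesssim\max_{\omega_0\in\mathbb R}e^{t\omega_0+(4\Delta^2-\omega_0^2)/8}=e^{\Delta^2/2+2t^2}.$$

Let $\mathsf h=\mathsf h(\nu,\rho)$. Then $\alpha_\nu(\psi)=\langle\psi,\beta_\nu\rangle\le\alpha_\rho(\psi)+\mathsf h\|\psi\|\le3N+\mathsf h\|\psi\|$. Therefore

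$$\alpha_\nu(Q)\lesssim e^{-2\Delta t}\big(1+\mathsf h\,e^{\Delta^2/2+2t^2}\big).$$

Multiplying by (6), the contribution of $Q$ to $w(\nu)$ is

$$\lesssim e^{-\Delta^2-t^2}+\mathsf h\,e^{-\Delta^2/2+t^2}\le e^{-\Delta^2}+\mathsf h\,e^{-\Delta^2/4}.$$

Summing over the cover proves the lemma. ∎

**Proof of the upper bound in Theorem 1.** Fix $r\in(0,D]$. Partition $\Sigma$ into finitely many Borel cells of diameter at most $r$ and of $\rho$-mass at least some $p>0$. The Voronoi cells of a maximal $r/2$-separated subset of $\Sigma$ have these properties. The partition does not depend on $\varepsilon$.

We write $u\preceq v$ if $u\le e^{(CDr+o(1))/\varepsilon}v$, where $C$ is an absolute constant and the $o(1)$ term depends only on $\mathcal X$, $\rho$ and the partition. Let $s'=s\,e^{\Delta(\rho)^2/(6\varepsilon)}$. It suffices to prove

$$S(\mu,\rho)\preceq s', \tag{7}$$

since we can then let $\varepsilon\to0$ and afterwards $r\to0$.

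Let $\mathsf h=\mathsf h(\mu,\rho)$. If $\mathsf h\ge e^{-2r^2/\varepsilon}$, then $S(\mu,\rho)\le\Lambda\preceq\mathsf h^2\le4s$, and (7) holds. So assume $\mathsf h<e^{-2r^2/\varepsilon}$. Let $g$ be as in Lemma A.3 and put $V=V(g)$.

*Step 1: $V$ controls a Dirichlet form of $\rho$.* Let $y\in\Sigma$ and $B=B(y,2r)$. Then

$$pe^{-r^2/\varepsilon}-\mathsf h\le\beta_\rho(y)-\mathsf h\le\beta_\mu(y)\le\alpha_\mu(B)+Ne^{-4r^2/\varepsilon}.$$

For small $\varepsilon$ this gives $\alpha_\mu(B)\ge\frac p2e^{-r^2/\varepsilon}$. Hence

$$\mu(B)=\int_B\beta_\mu\,d\alpha_\mu\ge\alpha_\mu(B)^2e^{-16r^2/\varepsilon}\succeq1 .$$

Now $V=\frac12\iiint(g(y)-g(y'))^2P(x,dy)P(x,dy')\mu(dx)$. Use $P(x,dy)\ge k(x,y)\rho(dy)$ and restrict $x$ to $B(y,2r)$. This yields

$$\iint(g(y)-g(y'))^2k(y,y')\,d\rho(y)\,d\rho(y')\preceq V. \tag{8}$$

*Step 2: decomposition into cuts.* Let $\bar g$ equal, on each cell, the $\rho$-average of $g$ over that cell. Restricting (8) to pairs in the same cell gives $\|g-\bar g\|_{L^2(\rho)}^2\preceq V$. By (3),

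$$|\Gamma(g-\bar g)|\preceq\sqrt{sV}+s. \tag{9}$$

Write $\bar g=\mathrm{const}+\sum_j\tau_j1_{U_j}$, where the $U_j$ are the nonempty proper superlevel sets of $\bar g$ and $0<\tau_j\le2\Lambda$. There are fewer terms than cells. Let $\Delta_j=\mathrm{dist}(U_j,\Sigma\setminus U_j)\le\Delta(\rho)$ and $E_j=e^{-\Delta_j^2/\varepsilon}$.

For each $j$, there is a cell inside $U_j$ and a cell outside it at distance $\Delta_j$ from each other. The values of $\bar g$ on these two cells differ by at least $\tau_j$. Restricting (8) to their product and applying Jensen's inequality gives

$$\tau_j^2E_j\preceq V. \tag{10}$$

*Step 3: conclusion.* Lemmas C.1 and C.2 give $|\Gamma(1_{U_j})|\preceq\sqrt{sE_j}+s^{3/4}E_j^{1/8}+s$. For the middle term, (10) gives

$$\tau_j\,s^{3/4}E_j^{1/8}=\tau_j^{1/2}\,(\tau_j^2E_j)^{1/4}\,(sE_j^{-1/6})^{3/4}\preceq V^{1/4}s'^{\,3/4}\le s'+\sqrt{s'V}.$$

Also $\tau_j\sqrt{sE_j}\preceq\sqrt{sV}$ and $\tau_js\preceq s$. Together with (9), this shows that $\Gamma(g)\le b\,(s'+\sqrt{s'V})$ for some $b\preceq1$. Inserting this in (2) and maximizing over $V\ge0$,

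$$S(\mu,\rho)\le4(1+\Lambda)s+b\,s'+2(1+\Lambda)\,b^2s'\preceq s'.$$

This proves (7), and Theorem 1. ∎

## D Non-asymptotic Bounds

Let $\mathsf h=\mathsf h(\mu,\rho)$, let $f,g$ be as in Lemma A.3, and let $G^2=\mathrm{Var}_\rho(g)$. Applying (3) to $g-\rho(g)$ in (2) gives

$$S(\mu,\rho)\le(1+3\Lambda)\mathsf h^2+2\mathsf hG-\frac{V(g)}{8(1+\Lambda)}. \tag{11}$$

Moreover, $\mathsf h(\mu,\rho)^2\le4(S(\mu,\nu)+S(\nu,\rho))$ for every $\nu$. Hence

$$S(\cdot,\rho)\le A\,\mathsf h(\cdot,\rho)^2\quad\Longrightarrow\quad K_\varepsilon(\rho)\le4A. \tag{12}$$

**Proof of Theorem 2.** Since $P(x,\cdot)\ge e^{-\Lambda}\rho$, we have $V(g)\ge e^{-\Lambda}G^2$. Maximizing (11) over $G$ gives

$$S(\mu,\rho)\le\big(1+3\Lambda+8(1+\Lambda)e^\Lambda\big)\mathsf h^2\le11(1+\Lambda)e^\Lambda\mathsf h^2 .$$

The upper bound on $K_\varepsilon$ follows from (12). For the lower bound, apply Theorem 1 to a measure supported on the two endpoints of a diameter. ∎

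**Proof of Corollary 3.** The hypothesis implies $K_\varepsilon(\rho)\le2^pA_\varepsilon$ for every $\rho$, so Theorem 2 gives the lower bound. For the second claim, take $\mathsf m_\varepsilon=\sqrt{\varepsilon/2}\;\mathsf h$. ∎

**Proof of Theorem 4.** Split $g=g_1+g_2$, with

$$g_1=\log(\beta_\rho/\beta_\mu),\qquad g_2=\log\beta_\mu-\log k(e^f\alpha_\mu).$$

We have $|\log t|\le(1+\Lambda)|t-1|$ for $t\ge e^{-\Lambda}$. Taking $t=\beta_\mu/\beta_\rho$, Lemma A.1(b) gives $\|g_1\|_{L^2(\rho)}\le(1+\Lambda)\mathsf h$.

We control $\nabla g_2$ through a conditional relative entropy, as in [17]. Let $R_y$ and $\pi_y$ be the probability measures proportional to $k(\cdot,y)\alpha_\mu$ and $k(\cdot,y)e^f\alpha_\mu$. Then $\nabla g_2(y)=\frac2\varepsilon\int x\,d(R_y-\pi_y)(x)$. By Pinsker's inequality,

$$|\nabla g_2(y)|^2\le\frac{2\Lambda}\varepsilon\,\mathrm{KL}(\pi_y|R_y).$$

Disintegrating the identity in Lemma A.1(c) gives $S(\mu,\rho)=\int\mathrm{KL}(\pi_y|R_y)\,d\rho(y)+\rho(g_1)$. Here $\rho(g_1)\ge0$, by Lemma A.2 with $\mu$ and $\rho$ exchanged.

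We now estimate the potential on the latent space, after composing it with the generator, as in [16]. With $\kappa=C_\eta L^2/\varepsilon$ and $S=S(\mu,\rho)$,

$$\mathrm{Var}_\rho(g_2)=\mathrm{Var}_\eta(g_2\circ T)\le C_\eta L^2\,\rho(|\nabla g_2|^2)\le2\kappa\Lambda S .$$

Thus $G\le(1+\Lambda)\mathsf h+\sqrt{2\kappa\Lambda S}$, and (11) gives

$$S\le(3+5\Lambda)\mathsf h^2+2\mathsf h\sqrt{2\kappa\Lambda S}\le(3+5\Lambda+4\kappa\Lambda)\mathsf h^2+S/2 .$$

Hence $S\le10(1+\Lambda)(1+\kappa)\mathsf h^2$, and (12) completes the proof. ∎

**Proof of Corollary 5.** Let $\mathsf h_n=\mathsf h(\rho_n,\rho)$ and $\mu\in\mathcal M$. Theorem 4, applied at $\hat\mu$ and at $\mu$, and Lemma A.1(c) give

$$S(\hat\mu,\rho)\le4A\,S(\hat\mu,\rho_n)+2A\mathsf h_n^2,\qquad S(\hat\mu,\rho_n)\le S(\mu,\rho_n)\le4A\,S(\mu,\rho)+2A\mathsf h_n^2 .$$

Since $A\ge10$, we get $S(\hat\mu,\rho)\le16A^2S(\mu,\rho)+9A^2\mathsf h_n^2$. By Lemma A.2,

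$$\mathbb E\,\mathsf h_n^2\le\mathbb E\|\rho_n-\rho\|_*^2\le\rho(\beta_\rho^{-2})/n .$$

We finish with a covering argument similar to [13]. If $Q$ has diameter at most $\sqrt\varepsilon$, then $\beta_\rho\ge\alpha_\rho(Q)/e$ on $Q$. So $\int_Q\beta_\rho^{-2}d\rho=\int_Q\beta_\rho^{-1}d\alpha_\rho\le e$. Hence $\mathbb E\,\mathsf h_n^2\le eN_\varepsilon(\rho)/n$, and $9e\le25$. ∎

## E Details of the Examples

By rescaling we may take $\varepsilon=1$. We write $\mathrm{OT}=\mathrm{OT}_1$.

**Example 2.** We may assume $D=R+1$ with $R>0$. Identify the diameter with $[0,R+1]$, so that $\rho=\delta_0$. Let $m=e^{-2R^2}$ and

$$\nu=(1-m)\delta_0+m\delta_R,\qquad\mu=(1-m)\delta_0+m\delta_{R+1}.$$

Both measures have the same entropy $H\le2mR^2+m$. There is only one coupling of $\nu$ with $\rho$, so Lemma A.2 gives

$$mR^2-\tfrac12\mathrm{OT}(\nu,\nu)=S(\nu,\rho)=\ell(\nu)\le\tfrac12m^2(e^{2R^2}-1)\le m/2 .$$

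By monotonicity in the cost, $\mathrm{OT}(\mu,\mu)\ge\mathrm{OT}(\nu,\nu)\ge2mR^2-m$. The monotone couplings give $\mathrm{OT}(\mu,\nu)\le m+H$ and $\mathrm{OT}(\mu,\mu)\le H$. Hence

$$S(\mu,\nu)\le3m,\qquad S(\mu,\rho)\ge m(R+1)^2-H/2\ge2Rm .$$

The ratio is at least $R/2$.

**Example 3.** Let $R^2=\frac13\log d\ge4$ and $q=e^{-4R^2}$, so that $dq=e^{-R^2}$. Let $\nu$ be uniform on the $d\,2^{d-1}$ edge midpoints of the cube $\{0,2R\}^d$. Let $\mu_\pm$ spread mass $\frac12(1\pm1/R)$ uniformly over the even vertices, and the remaining mass uniformly over the odd vertices. Both have entropy $H=(d-1)\log2+b$, where the binary entropy $b$ satisfies $\log2-b\le R^{-2}$.

Send each midpoint to its even endpoint with probability $\frac12(1\pm1/R)$, and otherwise to its odd endpoint. This coupling gives

$$\mathrm{OT}(\nu,\mu_\pm)\le R^2+(d-1)\log2 .$$

By (1), $\mathrm{OT}(\zeta,\zeta)\ge2\zeta(\log u)-\log\|k(u\zeta)\|^2$ for every finitely supported probability measure $\zeta$ and every $u>0$. The kernel matrix has row sums $(1+q)^d$ on the vertices, and $(1+q)^{d-1}+2(d-1)e^{-2R^2}(1+q)^{d-2}$ on the midpoints. Taking $u=\mu_\pm^{-1/2}$ and $u=1$ respectively,

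$$\mathrm{OT}(\mu_\pm,\mu_\pm)\ge H-e^{-R^2},\qquad\mathrm{OT}(\nu,\nu)\ge(d-2)\log2+2R^2-\tfrac32e^{-R^2}.$$

Therefore $S(\nu,\mu_\pm)\le\frac12(\log2-b)+\frac54e^{-R^2}\le R^{-2}$.

For the long side, let $\gamma(x,y)=k(x,y)\sqrt{\mu_+(x)\mu_-(y)}$. Its diagonal has mass at most $1$, and its off-diagonal part has mass at most $(1+q)^d-1\le2e^{-R^2}$. The optimal coupling $\pi$ of $(\mu_+,\mu_-)$ has off-diagonal mass at least $1/R$. Let $v=R^2\,1_{x\ne y}$. Using $\mathrm{OT}(\mu_\pm,\mu_\pm)\le H$ and Fenchel's inequality,

$$S(\mu_+,\mu_-)\ge\pi\Big(\log\frac\pi\gamma\Big)\ge\pi(v)+1-\gamma(e^v)\ge R-2 .\qquad∎$$
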